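# Randomly Initialized EM Needs More Samples than Power EM in the Naive Bayes Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the regions where EM slows down in the Naive Bayes model become traps when the sample is finite. They do, and we compute the cost in samples. Consider $n$ binary features of small bias $\mu$. From a random start, EM singles out the feature with the largest initial weight. If the product of the three empirical correlations, summed over all triangles through that feature, is negative, EM converges to a local maximum at which the class copies the feature. Consequently, in the limit of weak features, one randomly initialized run finds the maximum likelihood estimate with high probability if and only if it has $N\gg n^{-2/3}\mu^{-4}$ samples. Power EM, which starts from a tiny iterate, needs only the optimal order $n^{-1}\mu^{-4}$. We also list all local maxima of the likelihood, and show that the spurious ones disappear at the sharp threshold $N=(4\log n)^{1/3}n^{-2/3}\mu^{-4}$.

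## 1 Introduction

The *Expectation-Maximization (EM)* algorithm is well understood for balanced mixtures of two Gaussians. Its population version converges globally [XHM16, DTZ17]. A sample size nearly linear in the dimension suffices both for convergence from a small random start [WZ21] and for the absence of spurious local maxima in a bounded region [MBM18]. In that model, once the parameters can be estimated, the empirical likelihood behaves essentially like the population likelihood.

Less is known about the discrete counterpart, the *Naive Bayes model*. Daskalakis, Tzamos and Zampetakis [DTZ18] proved global convergence in symmetric cases. They also observed that, with five features of bias $1/10$, randomly initialized EM nearly stalls. They proposed to start from a small iterate, where EM acts as power iteration, and called this *Power EM*. Their evidence that such a start is needed is experimental, and concerns the speed of population EM.

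The closest other work concerns the boundary of the parameter space. Allman et al. [ABE+19] describe the boundary strata of the model, including those where the class equals a feature, and find by simulation that the maximum likelihood estimate (MLE) often lies on the boundary. In factor analysis such solutions are called Heywood cases [Jör67]. Dagan, Daskalakis and Kandiros [DDK22] identify the same fixed points in the Gaussian one-factor model, and prove that population EM avoids them. Zhang, Poupart and Trimponias [ZPT19] study the escape of population EM from another part of the boundary, where a class has weight zero. None of these works bounds the sample size at which EM stops being trapped.

In this paper we ask: *does a small initialization save samples, or only time?*

We draw $N$ samples from the balanced two-class model with $n\ge3$ features in $\{\pm1\}$. Given the class, the features are i.i.d. with mean $\mu$ or $-\mu$. EM estimates the $n$ means separately. A *random start* is uniform in $[-1,1]^n$ or in $[0,1]^n$. By *Power EM* we mean EM run from a random start multiplied by $N^{-1/2}$, with no later rescaling.

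The *dictator* $h_i$ is the best fit in which the class equals feature $i$. We call it a *trap* if it is a local maximum of the likelihood. The signal-to-noise ratio of one empirical correlation is
$$m=\sqrt N\,\mu^2 .$$

**Our Results.** We first let $N\to\infty$ with $n$ and $m$ fixed, so that the features are weak. Let $\Phi$ be the standard normal distribution function.

**Theorem 1 (Random Starts Get Trapped).** *Let $i$ be the coordinate of largest modulus of the random start. The probability that EM converges to $\pm h_i$ tends to*
$$\mathbb E\,\Phi\Bigg(-\frac{m\sum_{j<k}b_jb_k}{\big(\sum_{j<k}b_j^2b_k^2\big)^{1/2}}\Bigg),\qquad b\sim\mathcal N(m\mathbf 1,I_{n-1}).$$

In the next two theorems we let $n\to\infty$ after $N\to\infty$. We assume $m=m(n)\ge K/\sqrt n$, that is, $N\ge K^2n^{-1}\mu^{-4}$, for a large absolute constant $K$. No method can work with a smaller order of samples (Section 5).

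**Theorem 2 (Separation).** *With probability $1-o(1)$, the MLE is a unique pair $\pm\hat\lambda$, it satisfies $\|\hat\lambda-\mu\mathbf 1\|\le \frac{7}{m\sqrt n}\|\mu\mathbf 1\|$, and Power EM converges to it. From a random start, EM converges to the MLE with probability*
$$\Phi\big(nm^3/\sqrt2\big)+o(1).$$

Thus a random start needs a factor $n^{1/3}$ more samples. Well inside this gap, it fails half of the time.

**Theorem 3 (Sharp Threshold for Traps).** *With probability $1-o(1)$, the only local maxima are $\pm\hat\lambda$ and the traps, and the following hold for any fixed $\delta>0$.*

1. *If $nm^3\le(2-\delta)\sqrt{\log n}$, there is a trap.*
2. *If $nm^3\ge(2+\delta)\sqrt{\log n}$, there is no trap, and EM converges to the MLE from almost every start.*

The same analysis quantifies the slowdown observed in [DTZ18].

**Theorem 4 (Slow Convergence).** *Fix $n\geq 3$ and let $\mu\to0$. From almost every fixed start, population EM needs $\Omega(\mu^{-6})$ steps to come within $o(1)$ of the truth. If $n$ exceeds an absolute constant and the start is multiplied by $\mu^2$, it reaches relative error $\delta$ in $O(\mu^{-2}\log\frac1{\mu\delta})$ steps.*

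These theorems concern a single run, and we do not quantify how small $\mu$ must be in terms of $n$. The traps themselves, however, do not depend on the order of limits.

**Theorem 5 (Traps with Stronger Features).** *Let $n\to\infty$ and $N/n\to\infty$ jointly, with $n\mu^2=O(1)$ and $nm^3\to\beta\in[0,\infty)$. Then each $h_i$ is a trap with probability tending to $\Phi(-\beta/\sqrt2)$.*

Theorems 1–4 follow from Theorems 6–8, which are deterministic and do not require identical features.

## 2 Preliminaries

For $\lambda\in[-1,1]^n$, the model gives $x\in\{\pm1\}^n$ probability $2^{-n}q_\lambda(x)$, where
$$q_\lambda(x)=\tfrac12\prod_i(1+\lambda_ix_i)+\tfrac12\prod_i(1-\lambda_ix_i)=\sum_{|S|\text{ even}}\lambda_Sx_S .$$
Here $x_S=\prod_{i\in S}x_i$. Let $P$ be the data distribution, empirical or population. Since $q_\lambda$ is even, we may symmetrize $P$ under $x\mapsto-x$. Put $\theta=\tanh^{-1}\lambda$. The log-likelihood and the EM update [DTZ18] are
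$$L(\lambda)=\mathbb E_P\log q_\lambda=\mathbb E_P\log\cosh(\theta\cdot x)-\sum_i\log\cosh\theta_i,\qquad M(\lambda)=\mathbb E_P[\tanh(\theta\cdot x)\,x].$$
A prime denotes the next iterate, and $\|\cdot\|$ is the Euclidean or operator norm. We have
$$\lambda_i'=\lambda_i+(1-\lambda_i^2)\,\partial_iL(\lambda),\qquad L(\lambda')-L(\lambda)\ge\tfrac12\|\lambda'-\lambda\|^2. \tag{2.1}$$
The identity follows by differentiation. The inequality is the usual EM ascent bound combined with Pinsker's inequality.

The dictator is $h_i=\mathbb E_P[x_ix]$. Suppose no two features are perfectly correlated. On the face $\lambda_i=1$ we have $M\equiv h_i$ and $L=\sum_{j\ne i}\mathbb E_P\log(1+\lambda_jx_ix_j)$, which is strictly concave with maximum at $h_i$. So $h_i$ is a trap if $\partial_iL(h_i)>0$, and is not a trap if $\partial_iL(h_i)<0$. The same applies to $-h_i$ by symmetry.

A *second-order point* is an interior critical point with negative semidefinite Hessian.

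**Lemma 1 (Limits of EM).** *Suppose $P$ has full support and $\partial_iL(h_i)\neq0$ for all $i$. From every start in $(-1,1)^n$, EM converges to a trap or to an interior critical point. From almost every start, the limit is a trap or a second-order point.*

The proof is in Appendix A.

### 2.1 The Weak Features Case

Consider distributions $P$ indexed by a sequence $\eta\to0$. Let $B$ be a symmetric matrix with zero diagonal. We say that $P$ has *limit matrix* $B$ if
$$\mathbb E_P\,x_S=O(\eta)\ \text{ for all nonempty even }S,\qquad \mathbb E_P\,x_ix_j=\eta\,(B_{ij}+o(1))\ \text{ for }i\ne j .$$
Such a $P$ has full support for small $\eta$.

The population distribution has limit matrix $\mathbf 1\mathbf 1^T-I$, with $\eta=\mu^2$. For the empirical distribution, take $\eta=N^{-1/2}$. By the central limit theorem and Skorokhod's representation, we may assume that it almost surely has limit matrix
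$$B_{ij}=m+W_{ij},\qquad (W_{ij})_{i<j}\ \text{ i.i.d. }\mathcal N(0,1). \tag{2.2}$$

Let $b_i$ be row $i$ of $B$ without its diagonal entry, and let $C_i$ be $B$ without row and column $i$. The *triangle sum* at $i$ is
$$\tau_i=b_i^TC_ib_i=\sum_{j,k}B_{ij}B_{jk}B_{ki}.$$
For $i=1$ we write $b,C,\tau$.

We use two coordinate systems. The first is $w=\lambda/\sqrt\eta$. The second, for $\lambda_1>0$, is
$$z=w_1^{-2},\qquad r=w_1\,(w_2,\dots,w_n).$$
Let $F=L/\eta^2$ and $Q(v)=\sum_{j<k}v_j^2v_k^2$.

**Lemma 2 (Limiting Likelihood).** *In either coordinate system, $F$ and its first two derivatives converge uniformly on bounded sets to those of*
$$f=\tfrac12w^TBw-\tfrac12Q(w)=b\cdot r-\tfrac12\|r\|^2+\tfrac z2\,r^TCr-\tfrac{z^2}2Q(r).$$

*Proof.* Write $q_\lambda=1+\eta g_1+\eta^2g_2+\cdots$, where $g_k=\sum_{|S|=2k}w_Sx_S$. Since $w_1w_j=r_j$ and $w_jw_k=zr_jr_k$, each $g_k$ is a polynomial in either system. Hence $\log q_\lambda=\eta g_1+\eta^2(g_2-g_1^2/2)+O(\eta^3)$, with all derivatives. Now use $\mathbb E_Pg_1=\eta(\frac12w^TBw+o(1))$, $\mathbb E_Pg_2=O(\eta)$ and $\mathbb E_Pg_1^2=Q(w)+O(\eta)$. ∎

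At $h_1$ we have $z=\eta$, $r=b+o(1)$ and $\nabla_rF=0$. Arguing likewise for each $i$,
$$F(h_i)=\tfrac12\|b_i\|^2+o(1),\qquad \partial_iL(h_i)=-\eta^3(\tau_i+o(1)). \tag{2.3}$$
So for $\tau_i\ne0$ and small $\eta$, *the dictator $h_i$ is a trap exactly when $\tau_i<0$.*

## 3 Convergence from Random Initialization

An iterate of constant size does not at first feel weak correlations. It follows the EM map $M^0$ of the uniform distribution, which removes all coordinates but one.

**Lemma 3 (The Largest Coordinate Survives).** *If $\lambda\in(-1,1)^n$ and $\lambda_1>|\lambda_j|$ for all $j\ne1$, then the iterates of $M^0$ from $\lambda$ converge to $c_*e_1$ for some $c_*\in(0,1)$.*

The reason is that $\lambda_1^2-\lambda_j^2$ is nearly conserved close to the origin, much like the balancedness invariants of gradient flow [DHL18]. The proof is in Appendix B. After this phase, the triangle sum decides which way EM moves along the axis.

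**Theorem 6.** *Let $P$ have limit matrix $B$, and let the starts converge, as $\eta\to0$, to a point $\lambda$ as in Lemma 3.*

1. *If $\tau<0$, then EM converges to $h_1$ for all small $\eta$.*
2. *If $\tau>0$ and $0<T<\frac{-\log(1-c_*^2)-c_*^2}{2\tau}$, then iterate number $\lfloor T\eta^{-3}\rfloor$ tends to $c(T)e_1$, where*
$$\dot c=-\tau\,(1-c^2)/c^3,\qquad c(0)=c_* .$$
*Up to that step, the first coordinate stays above $c(T)-o(1)$.*

The proof is in Appendix C.

Under (2.2), given $b$, the variable $\tau$ is Gaussian with mean $2m\sum_{j<k}b_jb_k$ and variance $4Q(b)$. Here the $b_j$ are the entries of $b$. If $\tau>0$, Lemma 1 excludes convergence to $\pm h_1$. Together with part 1, this proves Theorem 1. Part 2, with $\eta=\mu^2$ and $\tau=(n-1)(n-2)$, proves the lower bound in Theorem 4.

## 4 Local Maxima of the Likelihood

Fix a small absolute constant $\varepsilon>0$. We call $B$ *regular* if
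$$B=uu^T+Z,\quad \|u\|=1,\quad\|Z\|\le\varepsilon,\qquad\text{and}\qquad \tau_i\ne0,\quad\|C_ib_i\|\ge0.8\,\|b_i\|^2\ \text{ for all }i.$$
The normalization of $u$ can be arranged by rescaling $\eta$. The last condition rules out local maxima on the way to a dictator. Let $Z^\circ$ be the off-diagonal part of $Z$.

**Theorem 7.** *Let $P$ have a regular limit matrix. For small $\eta$, $L$ has exactly two second-order points $\pm\hat\lambda$. They are its only global maxima, and*
$$\|\hat\lambda/\sqrt\eta-u\|\le2\|Z^\circ u\|+o(1).$$
*The other local maxima are the points $\pm h_i$ with $\tau_i<0$.*

The proof is in Appendix D.

## 5 Convergence of Power EM

**Theorem 8.** *Let $P$ have a regular limit matrix $B$, and let $g$ not be orthogonal to the top eigenvector of $B$. Start EM at $sg$, where $0<s=o(\sqrt\eta)$. For small $\eta$, after $O(\eta^{-1}\log\frac1s)$ steps, the distance to one of $\pm\hat\lambda$ is at most $\sqrt\eta$. From then on it contracts by a factor $1-\eta/2$ per step.*

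The proof is in Appendix E. With $\eta=n\mu^2$, the population limit matrix $(\mathbf 1\mathbf 1^T-I)/n$ is regular for large $n$. This completes the proof of Theorem 4.

**Remark.** The start must be small compared with the signal, and should not be scaled back up. The Power Pretrained EM of [DTZ18] scales a random start to $\ell_1$ norm $1/2$, runs EM, and then undoes the scaling. The map $M^0$ shrinks all coordinates and preserves their order (Appendix B). So for any fixed number of pretraining steps, Theorem 6 applies to the result, and that procedure is trapped with the probability in Theorem 1.

**Remark.** Our results are unchanged if the mean vector is any $\boldsymbol\mu\in\{\pm\mu\}^n$. For this family, order $n^{-1}\mu^{-4}$ samples are necessary, by the standard second moment argument. Under the uniform distribution, $\mathbb E[q_{\boldsymbol\mu}q_{\tilde{\boldsymbol\mu}}]\le\cosh(\boldsymbol\mu\cdot\tilde{\boldsymbol\mu})\le e^{(\boldsymbol\mu\cdot\tilde{\boldsymbol\mu})^2/2}$. So, for random signs and $nm^2<1$, the $\chi^2$ divergence of the sample from pure noise is at most $(1-nm^2)^{-1/2}-1$.

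## 6 Thresholds for Many i.i.d. Features

It remains to study the matrix (2.2) as $n\to\infty$.

**Lemma 4.** *Let $m\ge K/\sqrt n$.*

1. *With probability $1-o(1)$, $B/(nm)$ is regular, with $u=\mathbf 1/\sqrt n$ and $\|Z^\circ\|\le3/(m\sqrt n)$.*
2. $\Pr(\tau>0)=\Phi(nm^3/\sqrt2)+o(1)$.
3. *$\Pr(\min_i\tau_i<0)$ tends to $1$ if $nm^3\le(2-\delta)\sqrt{\log n}$, and to $0$ if $nm^3\ge(2+\delta)\sqrt{\log n}$.*

We also need that a run which escapes its first dictator is not caught by another.

**Lemma 5.** *Let $m\le n^{-0.31}$. With probability $1-o(1)$, $B$ has the following property. In the setting of Theorem 6, if $\tau>0$ and $\eta$ is small, then EM does not converge to any dictator.*

Both lemmas are proved in Appendix F.

Theorem 3 follows from Lemma 4, Theorem 7 and Lemma 1. The first sentence of Theorem 2 follows from Lemma 4 and Theorems 7 and 8.

For the second sentence, let $i$ be the largest coordinate of the start in modulus. If $\tau_i<0$, EM fails by Theorem 6. If $\tau_i>0$, it reaches no trap: use Lemma 5 when $m\le n^{-0.31}$, and Lemma 4(3) otherwise. It then converges to the MLE by Lemma 1 and Theorem 7. Lemma 4(2) gives the probability.

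## 7 Comparison with Mixtures of Gaussians

When $n\mu^2$ is constant, the normalized sum of the features tends to a mixture of two Gaussians. One might therefore expect the two models to have similar landscapes. For Gaussians, order $n\log n$ samples remove the spurious maxima [MBM18].

In this scaling $nm^3$ has order $N^{3/2}/n^2$. So Theorem 5 shows that, in expectation, a constant fraction of the dictators are traps whenever $n\ll N=O(n^{4/3})$. We do not claim that random starts reach them in this regime. The proof of Theorem 5 is in Appendix G.

## A Proof of Lemma 1

If two coordinates have modulus $1$, then $L=-\infty$. Elsewhere on the closed cube, $L$ and $M$ are smooth. By (2.1) the steps tend to zero, so the limit points form a connected set of fixed points with $L>-\infty$. On the boundary, the only such fixed points are the $\pm h_i$. Moreover,
$$1-\lambda_i'=(1-\lambda_i)\big(1-(1+\lambda_i)\partial_iL(\lambda)\big).$$
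Hence $h_i$ is an isolated fixed point, and no interior trajectory converges to it if $\partial_iL(h_i)<0$. So either EM converges to a trap, or $\theta$ stays bounded.

In the second case, (2.1) gives $L(\theta')-L(\theta)\ge a\|\nabla_\theta L\|\,\|\theta'-\theta\|$ for some $a>0$, and $L$ increases strictly unless $\theta'=\theta$. For analytic $L$, a bounded sequence with these two properties converges [AMA05].

The Jacobian $DM=\mathbb E_P[\operatorname{sech}^2(\theta\cdot x)xx^T]\operatorname{diag}(1-\lambda_i^2)^{-1}$ is everywhere nonsingular. For such a map, the starts converging to a fixed point with an eigenvalue of modulus above $1$ form a null set [LPP+19]. At a critical point, $DM=I+\operatorname{diag}(1-\lambda_i^2)\nabla^2L$ has such an eigenvalue unless $\nabla^2L\preceq0$. ∎

## B Proof of Lemma 3

By symmetry, assume $\lambda\ge0$. In this proof $x$ is uniform. Let $T_i=\tanh\sum_{j\ne i}\theta_jx_j$. Averaging over $x_i$ gives
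$$M_i^0(\lambda)=\lambda_i\phi_i,\qquad 1-\phi_i=\mathbb E\,\frac{(1-\lambda_i^2)T_i^2}{1-\lambda_i^2T_i^2}\in[0,1). \tag{B.1}$$
So the coordinates are nonincreasing, and they converge to a fixed point. By (B.1), this point has at most one nonzero coordinate. Also,
$$M_1^0-M_j^0=\mathbb E\tanh\Big(\theta_1-\theta_j+\sum_{k\ne1,j}\theta_kx_k\Big)>0,$$
so the first coordinate remains strictly largest. It remains to exclude the limit $0$.

Suppose the limit is $0$, and put $\nu_k=\lambda_k^2$. Near $0$, $\log\phi_i$ is analytic in $\nu$ and equals $-\sum_{k\ne i}\nu_k+O(\|\nu\|^2)$. By symmetry, $\phi_j=\phi_1$ when $\nu_j=\nu_1$. Hence
$$\log(\phi_j/\phi_1)=-(\nu_1-\nu_j)(1+O(\|\nu\|)).$$
So the ratio $a=\nu_j/\nu_1<1$ eventually satisfies $a-a'\ge\nu_j(1-a)$. It follows that $\nu_j$ is summable over time for each $j\neq1$. Since $1-\phi_1\le\sum_{j\ne1}\theta_j^2$, the product of the $\phi_1$ over time is positive. This contradicts $\lambda_1\to0$. ∎

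## C Proof of Theorem 6

Write $\lambda=(c,y)$. Since $|\tanh(\theta\cdot x)|\le\|\lambda\|_1$, we have uniformly
$$M(\lambda)=M^0(\lambda)+O(\eta\|\lambda\|). \tag{C.1}$$

*Reaching the axis.* Fix a small $\delta>0$. By Lemma 3 and (C.1), a bounded number of steps brings EM within $\delta$ of $c_*e_1$. Near that point, (B.1) gives $M^0(c,y)=(c,(1-c^2)y)+O(\|y\|^2)$. Thus
$$\|y'\|\le(1-c_*^2/2)\|y\|+O(\eta),\qquad c'-c=O(\|y\|^2+\eta).$$
After $O(\log\frac1\eta)$ more steps, $y=O(\eta)$ and $c=c_*+O(\delta)$. In particular, $r$ is bounded.

*Moving along the axis.* Let $G=\nabla_rF$. Since $z=\eta/c^2$ and $r=cy/\eta$, the chain rule turns (2.1) into
$$c'=(1+\kappa)c,\qquad r_j'=(1+\kappa)\big(r_j+c^2(1-y_j^2)G_j\big),\qquad\kappa=(1-c^2)\,\eta z\,(r\cdot G-2z\,\partial_zF). \tag{C.2}$$

Fix $c_0\in(0,c_*)$. While $c\ge c_0$ and $r$ is bounded, we have $z=O(\eta)$. Lemma 2 then gives $G=b-r+o(1)$ and $\nabla_r^2F=-I+o(1)$. Therefore $\kappa=O(\eta^2\|G\|+\eta^3)$ and
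$$r'=r+c^2G+O(\eta^2\|G\|+\eta^3).$$
This implies $\|r'-b\|\le(1-c_0^2)\|r-b\|+o(1)$, so $r$ remains bounded. It also implies
$$\|G'\|\le(1-c_0^2/2)\|G\|+O(\eta^3).$$
So after $O(\log\frac1\eta)$ further steps, during which $c$ moves by $o(1)$, we have $G=O(\eta^3)$ for as long as $c\ge c_0$. Then $r=b+o(1)$ and $2\partial_zF=\tau+o(1)$. Uniformly in time, (C.2) becomes
$$c'-c=-\eta^3\,\frac{1-c^2}{c^3}\,(\tau+o(1)).$$

If $\tau<0$, then $c$ increases to $1$. Since $M\equiv h_1$ on the face $c=1$, EM converges to $h_1$.

If $\tau>0$, this recursion is an Euler scheme for the stated equation, and $\delta,c_0$ are arbitrary. The solution reaches $0$ at time $\tau^{-1}\int_0^{c_*}\frac{c^3}{1-c^2}dc$, which is the stated bound on $T$. ∎

## D Proof of Theorem 7

In Steps 1 and 2, implied constants are absolute. As $B$ has zero diagonal, $u_i^2\le\varepsilon$ and $\|b_i\|\le2\sqrt\varepsilon$. Write $R=\|w\|$ and $w^3=(w_j^3)_j$. Then
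$$\nabla f=Bw-R^2w+w^3,\qquad\nabla^2f=B-R^2I-2ww^T+3\operatorname{diag}(w_j^2).$$

**Step 1: every second-order point of $f$ is $\pm u+O(\varepsilon)$.** Testing the Hessian on $u$ gives $1-\varepsilon\le3R^2$, so $R\ge1/2$.

Suppose first that $w_j^2\le R^2/2$ for all $j$. From $(R^2-w_j^2)w_j=(Bw)_j$ we get $|w_j|\le16\sqrt\varepsilon R$. Hence $\|w^3\|=O(\varepsilon R^3)$. The equation $\nabla f=0$ now gives $R\le2$ and $R^2w=(u\cdot w)u+O(\varepsilon)$. So $w=\pm u+O(\varepsilon)$.

Otherwise, we may assume $w_1>R/\sqrt2$, so $z\le8$. The equation $\partial_{w_1}f=0$ reads $\|r\|^2=b\cdot r$, whence $\|r\|\le\|b\|\le2\sqrt\varepsilon$. The Hessian in the coordinates $(z,r)$ is also negative semidefinite. Its blocks are
$$f_{zz}=-Q(r),\qquad f_{zr}=Cr+O(\|r\|^3),\qquad f_{rr}=-(I-zC)+O(\varepsilon).$$
Since $f_{rr}\preceq0$ and $C\succeq-\varepsilon I$, both $f_{rr}$ and $I-zC$ have norm at most $1+O(\varepsilon)$. Semidefiniteness gives $\|f_{zr}\|^2\le|f_{zz}|\,\|f_{rr}\|$, and $Q(r)\le\|r\|^4/2$. Thus
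$$\|Cr\|\le\big(2^{-1/2}+O(\sqrt\varepsilon)\big)\|r\|^2 .$$
Finally, $\nabla_rf=0$ gives $b=(I-zC)r+O(\|r\|^3)$. Multiplying by $C$, we get $\|Cb\|\le(2^{-1/2}+O(\sqrt\varepsilon))\|b\|^2$. Since $b\ne0$, this contradicts regularity.

**Step 2: the neighborhood of $u$.** Let $\mathcal B$ be the ball around $u$ of a small absolute radius $\rho_0$, with $\varepsilon$ small compared with $\rho_0^2$. On $\mathcal B$ we have $\nabla^2f=-I-uu^T+O(\rho_0)$, so
$$-3I\preceq\nabla^2f\preceq-\tfrac23I. \tag{D.1}$$
Also $\nabla f(u)=Z^\circ u=O(\varepsilon)$. By Lemma 2, $F$ has exactly one critical point $\hat w$ in $\mathcal B$. It is a local maximum within $2\|Z^\circ u\|+o(1)$ of $u$. Put $\hat\lambda=\sqrt\eta\,\hat w$.

**Step 3: compactness.** Let $\lambda\neq0$ be an interior critical point of $L$, say with $\lambda_1=\|\lambda\|_\infty$. For $j\ne1$ and uniform $x$, we have $|T_j|\ge\lambda_1$ with probability at least $1/2$. So (B.1) gives $1-\phi_j\ge\lambda_1^2/4$. By (C.1), $|\lambda_j|\lambda_1^2=O(\eta\lambda_1)$. That is, $r$ is bounded.

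If $w_1\to\infty$ along a subsequence, a limit point $(0,r)$ is critical for $f$. This forces $r=b$ and $\tau=0$, which is excluded. So the critical points have bounded $w$. By Lemma 2 and Step 1, all second-order points of $F$ lie in $\pm\mathcal B$ for small $\eta$.

The boundary local maxima are given by (2.3). They have $F\le2\varepsilon+o(1)$, whereas $F(\hat w)\ge\frac14-O(\varepsilon)$. ∎

## E Proof of Theorem 8

By (2.1), $w_j'=w_j+\eta(1-\eta w_j^2)\partial_jF$. Since $\nabla F(0)=0$, Lemma 2 gives, on bounded sets,
$$w'=w+\eta\big(Bw-R^2w+w^3+o(R)\big).$$
The start is $o(1)$. So for fixed $T$, after $\lfloor T/\eta\rfloor$ steps, $w=s\eta^{-1/2}(e^{TB}g+o(1))$.

The top eigenvalue of $B$ is simple, and its eigenvector makes an angle $O(\varepsilon)$ with $u$. Write $w=\xi u+w_\perp$ with $w_\perp\perp u$. For large $T$, and up to a global sign, we therefore have $\|w_\perp\|\le\sqrt\varepsilon\,\xi$.

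In this cone, and for $\xi\le1$, we have $\|w^3\|=O(\varepsilon\xi)$. Hence, with absolute constants,
$$\xi'=\xi\big(1+\eta(1-\xi^2+O(\varepsilon))\big),\qquad\|w_\perp'\|\le(1-\eta\xi^2)\|w_\perp\|+O(\eta\varepsilon\xi).$$
The cone is thus preserved, and $\xi$ reaches $1-\rho_0/8$ in $O(\eta^{-1}\log\frac1s)$ steps.

At that time $w$ lies in the ball of radius $\rho_0/2$ around $\hat w$, which is contained in $\mathcal B$. There the update has Jacobian $I+\eta(\nabla^2f+o(1))$. By (D.1), its norm is at most $1-\eta/2$. ∎

## F Proofs of Lemmas 4 and 5

Asymptotics here refer to $n\to\infty$, except in the last step. By standard Gaussian concentration, with probability $1-o(1)$ we have $\|W\|\le3\sqrt n$, $\max|W_{jk}|=O(\sqrt{\log n})$, and, for all $i$,
$$\mathbf 1\cdot b_i=(n-1)m+O(\sqrt{n\log n}),\qquad\|b_i\|^2=(n-1)(1+m^2)+O\big((1+m)\sqrt{n\log n}\big). \tag{F.1}$$

**Proof of Lemma 4(1).** We have $Z=(W-mI)/(nm)$, which gives the norm bounds. Almost surely $\tau_i\neq0$. The last condition is scale invariant, so we check it for $B$. Write
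$$Cb=W'b+m\big((\mathbf 1\cdot b)\mathbf 1-b\big),$$
where the minor $W'$ is independent of $b$.

Let $m\le1/2$. Given $b$, the vector $W'b$ is centered Gaussian with covariance $\|b\|^2I+bb^T-2\operatorname{diag}(B_{1j}^2)$. So both $W'b$ and its projection orthogonal to $\mathbf 1$ have norm $(1+o(1))\sqrt n\|b\|$, except with probability $o(1/n)$. Since $\|b\|\le1.12\sqrt n$, the condition holds for all $i$.

For $m\ge1/2$, (F.1) gives $\|Cb\|\ge(1-o(1))m^2n^{3/2}$, while $\|b\|^2=O(m^2n)$. ∎

The same computation shows that
$$\|b\|^2\sim n,\qquad\|Cb\|\sim n,\qquad\|C\|=O(n^{0.69})\qquad\text{if }m\le n^{-0.31}. \tag{F.2}$$

**Proof of Lemma 4(2) and 4(3).** Given $b_i$, the Gaussian $\tau_i$ has mean $m((\mathbf 1\cdot b_i)^2-\|b_i\|^2)$ and variance $4Q(b_i)$.

If $m\ge n^{-0.31}$, (F.1) shows that the mean is at least $n^{0.07}/4$ standard deviations, and both claims follow. Otherwise, uniformly in $i$, the mean is $(1+o(1))n^2m^3+o(n)$ and the variance is $(2+o(1))n^2$. This gives (2). A union bound gives the second half of (3).

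For the first half, let $I$ be a set of $k=\lfloor n/\log^2n\rfloor$ indices and let $J$ be its complement. For $i\in I$, write
$$\tau_i-\mathbb E[\tau_i\mid b_i]=2\sum_{j<l}B_{ij}B_{il}W_{jl}=\xi_i+\xi_i^{\rm rest},$$
where $\xi_i$ collects the terms with $j,l\in J$. Given $b_i$, the remainder is centered Gaussian with variance $O(kn)$. So $\max_i|\xi_i^{\rm rest}|=o(n)$ with high probability.

Given the rows in $I$, the $\xi_i$ are jointly centered Gaussian, with
$$\operatorname{Cov}(\xi_i,\xi_{i'})=2\Big(\sum_{j\in J}B_{ij}B_{i'j}\Big)^2-2\sum_{j\in J}B_{ij}^2B_{i'j}^2=\big(2\cdot\mathbb 1_{i=i'}+o(1)\big)n^2$$
uniformly, with high probability. The Sudakov–Fernique inequality and concentration of the maximum give $\min_i\xi_i\le-(2-o(1))n\sqrt{\log n}$. This outweighs the mean. ∎

**Proof of Lemma 5.** We show that any trajectory leaving the first axis climbs above every dictator. Let $\zeta=n^{-0.7}$.

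*Step 1: if $\zeta\le z\le4\zeta$ and $\|r\|\le3\|b\|$, then $\|\nabla_wf\|\ge n^{0.2}$.* Suppose not. Since $w_1$ has order $n^{0.35}$, the chain rule gives
$$\nabla_rf=O(n^{-0.15}),\qquad 2z\,\partial_zf=r\cdot\nabla_rf-w_1\partial_{w_1}f=O(n^{0.55}).$$
The first relation gives $(I-zC)r=b+O(n^{0.1})$, because $z^2\|r\|^3=O(n^{0.1})$. By (F.2), $z\|C\|\to0$, so $r=b+zCb+o(zn)$. Hence $r^TCr=\tau+(2+o(1))zn^2$ and $2Q(r)\le(1+o(1))n^2$. As $\tau>0$,
$$2z\,\partial_zf=z\,r^TCr-2z^2Q(r)\ge(1-o(1))z^2n^2\ge(1-o(1))n^{0.6}.$$
This is a contradiction.

*Step 2.* Now fix such a $B$ with $n$ large, and let $\eta\to0$. By Appendix C, EM reaches a point with $z=O(\eta)$ and $r=b+o(1)$. From then on, $F\ge\frac12\|b\|^2-o(1)$.

For $z\le5\zeta$ we have $f\le\|b\|\|r\|-\|r\|^2/3$, so $f>0$ implies $\|r\|\le3\|b\|$. Consider a step from a point with $z\le4\zeta$ and $\|r\|\le3\|b\|$. By (C.2), it multiplies $z$ by $1+O(\eta)$ and leaves $r'$ bounded. Lemma 2 then gives $\|r'\|\le3\|b\|$. So this bound persists until $z$ exceeds $4\zeta$.

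By Lemma 1, EM does not converge to $\pm h_1$. At any other dictator, $w_1=O(\sqrt\eta)$. To converge there, EM must cross the slab $\zeta\le z\le4\zeta$, whose width in $w_1$ is $n^{0.35}/2$. In the slab, (2.1) gives
$$F'-F\ge\tfrac12\big(\|\nabla_wf\|-o(1)\big)\|w'-w\|.$$
By Step 1, the crossing raises $F$ by at least $n^{0.55}/5$. By (2.3) and (F.1), the values of $F$ at the dictators differ by only $O(\sqrt{n\log n})$. So EM has risen above all of them. ∎

## G Proof of Theorem 5

Let $v_j=(x_{a1}x_{aj})_{a\le N}$ for $j\ge2$, where $a$ indexes the samples. Let $\rho_j$ be the average entry of $v_j$. Put $\psi(\rho)=-2\rho/(1-\rho^2)$ for $|\rho|\le1/2$, and $\psi=0$ otherwise. Define $V_j=\psi(\rho_j)(v_j-\rho_j\mathbf 1)$.

With high probability all $|\rho_j|\le1/2$. In that case,
$$-2\,\partial_1L(h_1)=\frac1N\sum_a\prod_{j\ge2}\frac{1-\rho_jv_{aj}}{1+\rho_jv_{aj}}-1=\frac1N\sum_a\prod_{j\ge2}(1+V_{aj})-1=:D.$$
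Let $\sigma=nN^{-3/2}$. It suffices to show that $D/\sigma\to\mathcal N(2\beta,8)$ in distribution.

Let $\epsilon_a$ be $x_{a1}$ times the class, in $\{\pm1\}$, of sample $a$. Condition on these signs. By tightness, we may assume that their average is $\bar\epsilon=\mu+O(N^{-1/2})$. The $v_j$ are then i.i.d., with independent entries of mean $\mu\epsilon_a$. Note that $m\to0$, so $\mu^2=o(N^{-1/2})$. Let $\bar V$ and $\Sigma$ be the mean and covariance of $V_j$. We drop the index $j$ in the next two paragraphs.

*The mean.* Take $\epsilon_a=1$ and $\epsilon_{a'}=-1$, and let $\tilde\rho=\rho-(v_a+v_{a'})/N$. Since $\rho=\tilde\rho$ whenever $v_a\ne v_{a'}$, we have $\bar V_a-\bar V_{a'}=2\mu\,\mathbb E\psi(\tilde\rho)$. Also $\sum_a\bar V_a=0$ and $\mathbb E\psi(\tilde\rho)=-2\mu\bar\epsilon+O(N^{-3/2})$. Using $(n\mu^3)^2/\sigma\to\beta$ and $n\mu^2=O(1)$, we obtain
$$n\bar V_a=-2n\mu^3\epsilon_a+o(\sqrt\sigma)=O(\sqrt\sigma). \tag{G.1}$$

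*The covariance.* Every fixed $L^p$ norm of $\psi(\rho)$ is $O(N^{-1/2})$, and $\Sigma_{aa}=(4+o(1))/N$. The Cauchy–Schwarz and Khintchine inequalities give $\|\Sigma\|=O(1/N+\mu^2)$. Thus $\|\Sigma\|=O(1/n)$ and $\|\Sigma\|^2=o(1/N)$. Off the diagonal, $\Sigma_{aa'}$ depends only on $(\epsilon_a,\epsilon_{a'})$. Testing $\Sigma$ on the indicators of the two sign classes shows that these entries are $O(\|\Sigma\|/N)$. Finally, $\Sigma\mathbf 1=0$.

*The expansion.* Expand $D=\sum_dD_d$ by degree in the centered vectors $V_j-\bar V$. The terms are orthogonal. By (G.1) and $\sum_a\bar V_a=0$,
$$D_0=\frac1N\sum_a(1+\bar V_a)^{n-1}-1=(2\beta+o(1))\sigma .$$
For $d\ge1$, put $\gamma_a=(1+\bar V_a)^{n-1-d}=1+O(\sqrt\sigma)$. Then
$$\mathbb ED_d^2=\binom{n-1}{d}\frac1{N^2}\sum_{a,a'}\gamma_a\gamma_{a'}(\Sigma_{aa'})^d .$$
This gives three estimates:

- $\mathbb ED_1^2=O(n\sigma\|\Sigma\|/N)=o(\sigma^2)$, using $\Sigma\mathbf 1=0$.
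- $\mathbb ED_2^2=(8+o(1))\sigma^2$.
- $\sum_{d\ge3}\mathbb ED_d^2=O(n^3N^{-4}+N^{-3})=o(\sigma^2)$.

*Normality.* We have $ND_2=\sum_{j<k}H(V_j,V_k)$, with the degenerate kernel $H(V,V')=\sum_a\gamma_a(V_a-\bar V_a)(V_a'-\bar V_a)$. Hall's theorem [Hal84] says that such a sum is asymptotically normal if
$$\mathbb E\tilde H^2+n^{-1}\mathbb EH^4=o\big((\mathbb EH^2)^2\big),\qquad\tilde H(V,V')=\mathbb E_{V''}[H(V,V'')H(V',V'')].$$
Here $\mathbb EH^2\sim16/N$ and $\mathbb E\tilde H^2=O(\|\Sigma\|^2)\,\mathbb EH^2=o(N^{-2})$.

For any matrix $A$ of bounded norm, Khintchine's inequality bounds the $L^8$ norm of $v_j^TAv_k$ by $O(\sqrt N+N\mu^2)=O(\sqrt N)$. Centering the kernel increases its $L^4$ norm by at most a factor $4$. So Hölder's inequality gives $\mathbb EH^4=O(N^{-2})$, and Hall's condition holds. ∎
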